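\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}

\title{A Short Proof of Tanguy's Deviation Inequality for Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By transporting a Poincar\'e inequality along the real line, Tanguy obtained a variance bound for product measures. When the weight in this bound has a non-increasing majorant, he deduced an exponential inequality for the upper tail of the maximum. We prove the latter, with its normalization corrected, from one Cauchy--Schwarz inequality and the sign of one derivative. Harris's inequality, exponential moments and the iteration on the Laplace transform are not needed. The standard proof of the variance bound is included, so that both results are proved in full.
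\end{abstract}

\maketitle

\section{Introduction}

We begin with the basic example of superconcentration (cf. \cite{Chatt}). If $M_n$ is the largest of $n$ independent standard Gaussian variables, the Gaussian Poincar\'e inequality gives $\Var(M_n)\leq 1$, although this variance has order $1/\log n$. Tanguy \cite{Tan} showed that the correct scale, for the variance and for the upper tail, can be recovered by viewing each coordinate as a monotone image of a variable that satisfies a Poincar\'e inequality. This note simplifies the proof of his general deviation inequality.

Here is the setting. Let $\mu$ and $\nu$ be probability measures on $\R$ with densities $h$ and $g$, distribution functions $H$ and $G$, and hazard functions
$$
\kappa_\mu=\frac{h}{1-H},\qquad \kappa_\nu=\frac{g}{1-G}.
$$
We assume that $h$ is continuous and positive on the interval $\{0<H<1\}$, and that $g$ is continuous on $J=\{0<G<1\}$. (In \cite{Tan} the densities are smooth, and $h>0$ is assumed in the proof.) We also assume that $\nu$ satisfies the Poincar\'e inequality
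\begin{equation}\label{eq.poincare}
\Var_\nu(\phi)\leq C_\nu\int \phi'^2\,d\nu
\end{equation}
for locally Lipschitz $\phi:J\to\R$. Let $t=H^{-1}\circ G$ be the monotone map sending $\nu$ to $\mu$, and put $T(y)=(t(y_1),\ldots,t(y_n))$. Throughout, $n\geq1$ and $Y$ has law $\nu^n$, so that $X=T(Y)$ has law $\mu^n$. We write $M_n=\max_iX_i$.

The two main results of \cite{Tan} are the following.

\begin{thm}[Tanguy]\label{thm.variance}
In the above setting, every locally Lipschitz $f:\R^n\to\R$ satisfies
$$
\Var\big(f(X)\big)\leq C_\nu\sum_{i=1}^n\E\bigg[(\partial_if)^2\big(T(Y)\big)\bigg(\frac{\kappa_\nu(Y_i)}{\kappa_\mu(t(Y_i))}\bigg)^2\bigg].
$$
\end{thm}

\begin{thm}[Tanguy]\label{thm.deviation}
In the above setting, let $\psi:\R\to\R$ be non-increasing and let $\epsilon_n>0$. Suppose that
$$
\frac{\kappa_\nu(y)}{\kappa_\mu(t(y))}\leq\psi\big(t(y)\big)\quad\text{for all } y\in J,
\qquad
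\E\big[\psi(M_n)^2\big]\leq\epsilon_n.
$$
Then
\begin{equation}\label{eq.deviation}
\p\Big(M_n-\E[M_n]\geq s\sqrt{C_\nu\epsilon_n}\Big)\leq 3e^{-s},\qquad s\geq0.
\end{equation}
\end{thm}

\begin{rem}
In the arXiv version of \cite{Tan}, the event in \eqref{eq.deviation} is printed as $\{\sqrt{\epsilon_n}(M_n-\E[M_n])\geq s\}$. That statement cannot hold in general. Take $n=1$, $\mu=\nu=\mathcal N(0,a^2)$, $\psi=1$ and $\epsilon_1=1$: the probability tends to $1/2$ as $a\to\infty$, whatever $s$ is. The scale $\sqrt{C_\nu\epsilon_n}$ is the one produced by the proof in \cite{Tan} and used in its applications. Moreover, \eqref{eq.deviation} implies the printed inequality whenever $C_\nu\epsilon_n^2\leq1$.
\end{rem}

Theorem \ref{thm.variance} is the tensorization of \eqref{eq.poincare} followed by the chain rule. We give the usual proof and claim nothing new for it. Our simplification concerns Theorem \ref{thm.deviation}, whose proof in \cite{Tan} relies on two more results: Harris's association inequality, and a lemma of Aida--Stroock type \cite{AS,Led} on Laplace transforms. Both can be dispensed with. With $\sigma=\sqrt{C_\nu\epsilon_n}$ and $u(x)=\E[(M_n-x)_+]$, we show that
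$$
x\mapsto u(x)\,e^{(x+u(x))/\sigma}\quad\text{is non-increasing},
$$
and \eqref{eq.deviation} follows by Markov's inequality.

Section 2 contains the proofs, Section 3 the Gaussian example and two extensions, and Section 4 a comparison with earlier arguments.

\section{Tools and proofs of the main results}

\subsection{Basic facts}

The map $t$ is $C^1$ on $J$. Since $H\circ t=G$, we have $(h\circ t)\,t'=g$ and $1-H\circ t=1-G$. Hence
\begin{equation}\label{eq.derivative}
t'=\frac{g}{h\circ t}=\frac{\kappa_\nu}{\kappa_\mu\circ t}.
\end{equation}
We define $\Var(Z)=\frac12\E[(Z-Z')^2]\in[0,\infty]$, where $Z'$ is an independent copy of $Z$. Thus Fatou's lemma applies to variances, and a finite variance implies $Z\in L^2$.

\begin{rem}
It is equivalent to assume \eqref{eq.poincare} for smooth functions only. Indeed, for a compact interval $K\subset J$, mollification extends the inequality to a primitive of $\phi'1_K$. One then lets $K$ increase to $J$ and uses Fatou's lemma.
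\end{rem}

\subsection{Variance bound}

\begin{proof}[Proof of Theorem \ref{thm.variance}]
By truncation and Fatou's lemma, we may take $f$ bounded. Let $Z=f(T(Y))$, and let $\E_i$ denote integration in $Y_i$ alone. The terms of the telescoping sum
$$
Z-\E[Z]=\sum_{i=1}^n\E_1\cdots\E_{i-1}(Z-\E_iZ)
$$
are orthogonal, since $\E_i$ annihilates the $i$-th term and the later ones do not depend on $Y_i$. Jensen's inequality, then \eqref{eq.poincare} in the $i$-th variable, give
$$
\Var(Z)\leq\sum_{i=1}^n\E\big[(Z-\E_iZ)^2\big]\leq C_\nu\sum_{i=1}^n\E\big[(\partial_if)^2(T(Y))\,t'(Y_i)^2\big].
$$
The chain rule applies almost surely because $T(Y)$ has a density. Now use \eqref{eq.derivative}.
\end{proof}

\subsection{Deviation inequality}

\begin{proof}[Proof of Theorem \ref{thm.deviation}]
Replacing $\psi$ by its positive part, we may assume $\psi\geq0$. Write $M=M_n$, $\sigma^2=C_\nu\epsilon_n$ and
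$$
p(x)=\p(M>x),\qquad u(x)=\E[(M-x)_+]=\int_x^\infty p(z)\,dz.
$$
Almost surely, exactly one $X_i$ equals $M$, and the gradient of the maximum at $X$ is the corresponding basis vector. Theorem \ref{thm.variance} therefore gives
\begin{equation}\label{eq.two}
\Var(M)\leq\sigma^2,\qquad
\Var\big((M-x)_+\big)\leq C_\nu\E\big[\psi(M)^21_{M>x}\big]\leq C_\nu\psi(x)^2p(x).
\end{equation}
In particular $u$ is finite, and $u'=-p$ because $M$ has no atoms.

Since $\psi(M)\geq\psi(x)$ on $\{M\leq x\}$, we have $C_\nu\psi(x)^2(1-p(x))\leq\sigma^2$. By the Cauchy--Schwarz inequality, at every $x\in\R$,
\begin{equation}\label{eq.key}
(1-p)\,u=\Cov\big((M-x)_+,1_{M>x}\big)\leq\sqrt{C_\nu\psi(x)^2p\cdot p(1-p)}\leq\sigma p.
\end{equation}
Consequently,
\begin{equation}\label{eq.monotone}
\frac{d}{dx}\Big(u\,e^{(x+u)/\sigma}\Big)=\Big(\frac{(1-p)\,u}{\sigma}-p\Big)e^{(x+u)/\sigma}\leq0.
\end{equation}
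At $m=\E[M]$ we have $u(m)=\frac12\E|M-m|\leq\sigma/2$, by \eqref{eq.two}. As $u\geq0$, it follows from \eqref{eq.monotone} that
$$
u(x)\leq\frac\sigma2\,e^{1/2}\,e^{-(x-m)/\sigma},\qquad x\geq m.
$$
For $s\geq1$, take $x=m+(s-1)\sigma$ and apply Markov's inequality to $(M-x)_+$:
$$
\p(M\geq m+s\sigma)\leq\frac{u(x)}{\sigma}\leq\frac{e^{3/2}}{2}\,e^{-s}\leq3e^{-s}.
$$
For $s<1$ there is nothing to prove, since $3e^{-s}>1$.
\end{proof}

\section{Applications}

\subsection{The Gaussian maximum}

We check that \eqref{eq.deviation} yields the Gaussian estimates for the maximum stated in \cite{Tan}.

\begin{prop}
Let $\mu$ be the standard Gaussian measure. There are numerical constants $C,c>0$ such that, for all $n\geq1$ and $r\geq0$,
$$
\Var(M_n)\leq\frac{C}{1+\log n},\qquad \p\big(M_n-\E[M_n]\geq r\big)\leq3e^{-cr\sqrt{1+\log n}}.
$$
\end{prop}

\begin{proof}
As in \cite{Tan}, take $g(y)=\frac12e^{-|y|}$, for which \eqref{eq.poincare} holds with $C_\nu=4$ (cf. \cite[Lemma 2.1]{BL}). Here $g=\min(G,1-G)$. So, with $x=t(y)$,
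$$
t'(y)=\frac{1-H(|x|)}{h(x)}=\int_0^\infty e^{-|x|v-v^2/2}\,dv\leq\min\Big(\sqrt{\frac\pi2},\frac1{|x|}\Big)\leq\frac{3}{1+|x|}.
$$
We may therefore choose $\psi(x)=3/(1+x_+)$. Splitting according to whether $M_n$ exceeds $\sqrt{\log n}$, we get
$$
\E\big[\psi(M_n)^2\big]\leq\frac{9}{1+\log n}+9\exp\Big(-n\big(1-H(\sqrt{\log n})\big)\Big).
$$
Since $n(1-H(\sqrt{\log n}))\sim\sqrt{n/(2\pi\log n)}$, the right side is at most a constant times $1/(1+\log n)$. Apply \eqref{eq.two} and \eqref{eq.deviation}.
\end{proof}

\subsection{Order statistics and non-identical factors}

Two variants of Theorem \ref{thm.deviation} are mentioned or used in \cite{Tan}, and the proof above covers both without change.

First, $M_n$ may be replaced, in the hypothesis and in the conclusion, by any order statistic $X_{(k)}$. Its gradient is again, almost surely, the basis vector of the unique index $i$ with $X_i=X_{(k)}$.

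Second, the independent variables $X_i=t_i(Y_i)$ may have different laws, each as in Section 1, provided that $t_i'\leq\psi\circ t_i$ for one non-increasing function $\psi$ common to all $i$.

\section{Remarks and comparison with existing literature}

\subsection{The Laplace transform argument}

The proof in \cite{Tan} is the only earlier proof of Theorem \ref{thm.deviation} that we know of. It applies Theorem \ref{thm.variance} to $e^{\theta M_n/2}$, and then separates $\psi(M_n)^2$ from $e^{\theta M_n}$ by Harris's inequality. Boucheron and Thomas \cite{BT} had used association in a similar way for order statistics. For $L(\theta)=\E[e^{\theta(M_n-\E[M_n])}]$, the outcome is
$$
\Big(1-\frac{\sigma^2\theta^2}{4}\Big)L(\theta)\leq L(\theta/2)^2,
$$
provided that $L(\theta)$ is known to be finite or $M_n$ has been truncated. The rest is a lemma quoted from \cite{Led}, whose method goes back to Aida and Stroock \cite{AS}. Its proof iterates this inequality along $\theta/2^k$, shows that $L(\theta/2^k)^{2^k}\to1$, bounds the resulting infinite product, and ends with Chernoff's bound.

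In our proof, the two lines \eqref{eq.key} and \eqref{eq.monotone} replace both the association inequality and the iteration. No question of exponential integrability arises, since only two moments of $M_n$ are used. We do not claim better constants than the Laplace transform method can give (cf. \cite{BL}).

\subsection{Truncated test functions}

Deriving exponential tails by testing a Poincar\'e inequality on truncations is an idea of Gromov and Milman \cite{GM}; see also \cite[Section 3.1]{Led} and \cite[Section 3.6]{BLM}. The functions $(\cdot-x)_+$ are familiar from the study of the convex Poincar\'e inequality on the line, for which we refer to Bobkov and G\"otze \cite{BG} and to Nayar and Tkocz \cite{NT}.

The argument in \cite{NT} is the closest to ours. It shows that the upper tail of a symmetric law with convex Poincar\'e constant $C$ is at least halved by each step of length $\sqrt{8C}$ to the right of the origin. A recursion of this kind still has to be iterated and, in the absence of symmetry, recentred at the mean. It also gives a smaller exponent than \eqref{eq.deviation} requires. By keeping the factor $1-p$ in \eqref{eq.key}, we absorb the weight $\psi$ and obtain a differential inequality that integrates exactly, starting from the mean. We have not seen this step elsewhere, and it is the only one that we put forward as new.

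\subsection{The variance bound}

The first inequality in the proof of Theorem \ref{thm.variance} is the Efron--Stein inequality \cite{ES}, with its classical martingale proof (cf. \cite[Section 3.1]{BLM}). As noted in \cite{Tan}, weighted Poincar\'e inequalities obtained by a coordinatewise change of variables appear in the work of Gozlan \cite{Goz}.

\begin{thebibliography}{99}

\bibitem{AS} S. Aida and D. Stroock, \emph{Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities}, Math. Res. Lett. \textbf{1} (1994), 75--86.

\bibitem{BG} S. G. Bobkov and F. G\"otze, \emph{Discrete isoperimetric and Poincar\'e-type inequalities}, Probab. Theory Related Fields \textbf{114} (1999), 245--277.

\bibitem{BL} S. G. Bobkov and M. Ledoux, \emph{Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution}, Probab. Theory Related Fields \textbf{107} (1997), 383--400.

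\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}, Oxford University Press, 2013.

\bibitem{BT} S. Boucheron and M. Thomas, \emph{Concentration inequalities for order statistics}, Electron. Commun. Probab. \textbf{17} (2012); arXiv:1207.7209.

\bibitem{Chatt} S. Chatterjee, \emph{Superconcentration and Related Topics}, Springer, 2014.

\bibitem{ES} B. Efron and C. Stein, \emph{The jackknife estimate of variance}, Ann. Statist. \textbf{9} (1981), 586--596.

\bibitem{Goz} N. Gozlan, \emph{Poincar\'e inequalities and dimension free concentration of measure}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{46} (2010), 708--739.

\bibitem{GM} M. Gromov and V. D. Milman, \emph{A topological application of the isoperimetric inequality}, Amer. J. Math. \textbf{105} (1983), 843--854.

\bibitem{Led} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, Mathematical Surveys and Monographs 89, American Mathematical Society, 2001.

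\bibitem{NT} P. Nayar and T. Tkocz, \emph{Convex Poincar\'e inequality}, arXiv:1310.1881 (2013).

\bibitem{Tan} K. Tanguy, \emph{Non asymptotic variance bounds and deviation inequalities by optimal transport}, Electron. J. Probab. \textbf{24} (2019), no. 13, 1--18; arXiv:1708.08620. Our references are to the arXiv version.

\end{thebibliography}

\end{document}
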